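# The dimension needed to represent a random order of distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

An order representation of a finite metric space preserves all strict comparisons between distances. A local order representation preserves those between distances with a common endpoint. Let the order among the distances of $n$ points be uniformly random. It is proved that, with probability tending to one, the least dimension of a Euclidean order representation lies between $n-11(n\ln n)^{1/3}$ and $n-n^{c}$, and that of a local one lies between $n-C(n^2\ln n)^{1/3}$ and $n-c\sqrt n$. Here $c,C>0$ are absolute constants. Both thresholds are therefore $n-n^{\Theta(1)}$, and they are different. Their exact exponents remain open. The lower bounds come from counting critical points, the upper bounds from contracting short pairs and applying a fixed point theorem.

## 1 Introduction

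When distance data are to be shown by points in a Euclidean space, often only the order among the distances has to be kept. Heitzig [Hei02] asked how probable it is that this can be done, all orders being equally likely. He estimated this probability for small sets in two and three dimensions. His experiments also suggested that the task is much easier if only distances with a common endpoint are compared.

For $n\geqslant3$ points, dimension $n-2$ is always enough [Lin71, Cai83, AM21]. By counting sign patterns of polynomials, Bilu and Linial [BL05] showed that almost every order needs $(1/2-o(1))n$ dimensions. Chatziafratis and Indyk [CI23] obtained a lower bound of about $n/2$ for comparisons with a common endpoint. Even for the worst linear order, the recent paper [MMRR26] records $\lfloor n/2\rfloor+1$ as the best known lower bound.

The purpose of this paper is to locate both of Heitzig's thresholds. For a uniformly random order, the number of dimensions that can be saved lies between two powers of $n$ with exponents in $(0,1)$. The bounds are listed in Table 1. They are close enough to confirm the suggested difference for large $n$: in dimension $n-\lfloor n^{2/5}\rfloor$, almost every order has a local representation and almost none has a full one.

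Table 1: Bounds on $n-m$ that hold with probability tending to one, where $m$ is the least dimension of a Euclidean representation of a uniformly random order

| kind of representation | $n-m$ is at least | $n-m$ is at most |
|---|---|---|
| order | $n^c$ (Theorem 8) | $11(n\ln n)^{1/3}$ (Theorem 2) |
| local order | $c\sqrt n$ (Theorem 6) | $C(n^2\ln n)^{1/3}$ (Theorem 4) |

The usual sign pattern estimates lose a factor exponential in $n^2$, which is too much so close to dimension $n$. Sections 3–5 use a count whose loss depends on the codimension of the set of representable distance vectors instead. Sections 6 and 7 construct representations.

## 2 Order and local order representations

Let $\mathcal B(n)$ be the set of two-element subsets of $\{0,\dots,n-1\}$, called *pairs*, and put $N=\binom n2$. As in [Hei02], a metric space with distinct distances is identified with the linear order $<$ that it induces on $\mathcal B(n)$. A *random order* is uniformly distributed on all $N!$ orders. It arises, for example, from independent distances that are uniform on $[1,2]$.

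Given a map from the $n$ points into the Euclidean space $\mathbb E_m$, let $x_e$ be the squared length of the image of the pair $e$. The map is an *order representation* if $e<e'$ implies $x_e<x_{e'}$. It is a *local order representation* if this holds whenever $e$ and $e'$ intersect. The least possible values of $m$ are denoted by $\dim(<)$ and $\operatorname{ldim}(<)$. The fraction of orders with $\dim(<)\leqslant m$ is $p(n,m)$.

With any $x\in\mathbb R^{\mathcal B(n)}=\mathbb R^N$ we associate the quadratic form
$$Q_x(v)=-\sum_{\{i,l\}}x_{il}v_iv_l\qquad\text{on}\qquad\Big\{v\in\mathbb R^n:\sum v_i=0\Big\}.$$
The map $x\mapsto Q_x$ is a linear isomorphism onto the quadratic forms on this $(n-1)$-dimensional space. By Schoenberg's criterion [Sch35], $x$ consists of the squared distances of points in $\mathbb E_m$ if and only if $Q_x$ is positive semidefinite of rank at most $m$. For $1\leqslant k\leqslant n-2$, we put
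$$m=n-1-k,\qquad K=\binom{k+1}2,\qquad Z_k=\{x:\operatorname{rank}Q_x\leqslant m\}.$$

The letters $c$ and $C$ denote positive absolute constants whose values may change. "A.a.s." means with probability tending to one as $n\to\infty$.

## 3 Counting regions by critical points

Consider finitely many affine hyperplanes in $\mathbb R^N\times\mathbb R^d$, where $d\geqslant0$. A *flat* is a non-empty intersection of some of them, the whole space included. A *region* is an intersection of open half-spaces bounded by some of them. The following proposition uses the critical point method of Milnor [Mil64] and Warren [War68]. It also retains the Lagrange multipliers, which restrict the regions that a given critical point can account for.

**Proposition 1** *To every flat $L$ one can assign a set $\Gamma(L)$ of couples $(y,w)$, with $y\in L$ and $w$ a vector orthogonal to $L$, such that:*

(i) *$\Gamma(L)$ is empty if $\dim L<K$, and otherwise has at most $(28n/k)^{\dim L}$ elements.*

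(ii) *For $(y,w)\in\Gamma(L)$, the point $y$ lies in no flat $L'\subsetneq L$, and $w$ is orthogonal to no flat $L'\supsetneq L$.*

(iii) *For every region $P$ that meets $Z_k\times\mathbb R^d$, some $\Gamma(L)$ contains a couple with $y\in\overline P$ and $w\cdot(y'-y)\geqslant0$ for all $y'\in\overline P$.*

*Proof.* In each region that meets $Z_k\times\mathbb R^d$, choose a point of this set and a $k$-dimensional subspace of the kernel of its form. Choose a basis whose first $m$ vectors span a complement to each of these finitely many subspaces. In this basis, $Q_x$ has blocks $Q_{11},Q_{12},Q_{22}$, and each chosen subspace is the column space of a matrix $\binom VI$ with $V\in\mathbb R^{m\times k}$.

For $y=(x,t)$, let $F(y,V)$ list the entries of $Q_{11}V+Q_{12}$ and the entries on and above the diagonal of $Q_{12}^TV+Q_{22}$. These are $mk+K$ functions. The derivative of $F$ with respect to $y$ is onto, as one sees by varying $Q_{12}$ and then $Q_{22}$. By parametric transversality, for almost every $h$, zero is a regular value of $F_h(y,V):=F(y+h,V)$ on $L\times\mathbb R^{mk}$ for every flat $L$.

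Fix such an $h$, so small that the zero set $\mathcal M$ of $F_h$ still has a point above each of the chosen regions. The part $\mathcal M_L$ of $\mathcal M$ above $L$ is a manifold of dimension $\dim L-K$. It is empty if this number is negative.

Let $\varphi$ be the squared distance from a point of $\mathbb R^{N+d+mk}$. For almost every centre, all critical points of $\varphi$ on all $\mathcal M_L$ are non-degenerate [Mil63, §6]. We may also assume that no critical point on $\mathcal M_L$ lies in $\mathcal M_{L'}$ with $L'\subsetneq L$. Indeed, the normal spaces of $\mathcal M_L$ along a submanifold of smaller dimension cover a null set.

At a critical point $(y,V)$ on $\mathcal M_L$, there is a unique decomposition
$$\nabla\varphi=\sum_a\lambda_a\nabla(F_h)_a+(w,0)\qquad\text{with }w\perp L.\tag{1}$$
Let $\Gamma(L)$ consist of the resulting couples $(y,w)$. If $w$ were orthogonal to a larger flat $L'$, the point would be critical on $\mathcal M_{L'}$ as well. Hence (ii) follows from the choice of $\varphi$.

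For (iii), minimize $\varphi$ on the non-empty closed set $\mathcal M\cap(\overline P\times\mathbb R^{mk})$. Let $(y,V)$ be a minimizer and $L$ the smallest flat through $y$. Near $y$, this flat is contained in $\overline P$, so $(y,V)$ is critical on $\mathcal M_L$.

Let $y'\in P$. By regularity, $\mathcal M$ has a tangent vector $\xi$ that differs from $(y'-y,0)$ by a vector parallel to $L\times\mathbb R^{mk}$. Every constraint of $P$ that is tight at $y$ improves strictly in the direction $\xi$. A curve in $\mathcal M$ with this initial velocity therefore stays above $\overline P$ for a short time. By (1), $0\leqslant\nabla\varphi\cdot\xi=w\cdot(y'-y)$. This extends to $\overline P$ by continuity.

For (i), let $j=\dim L\geqslant K$. The critical points solve a polynomial system in two groups of unknowns: $j$ coordinates on $L$, and the $u=2mk+K\leqslant2nk$ entries of $V$ and $\lambda$. The equations $F_h=0$ and the $V$-components of (1) are $u$ equations of bidegree at most $(1,1)$. The components of (1) along $L$ are $j$ equations of bidegree at most $(1,2)$.

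Non-degenerate critical points give non-singular solutions. By the multihomogeneous Bézout theorem [MS87], their number is at most the coefficient of $\alpha^j\beta^u$ in $(\alpha+\beta)^u(\alpha+2\beta)^j$. Since $j\geqslant k^2/2$, this is at most
$$2^j\binom{u+j}j\leqslant\big(2\mathrm e(1+4n/k)\big)^j\leqslant(28n/k)^j.\qquad\square$$

## 4 Bounds for order representability

**Theorem 2** *For $1\leqslant k\leqslant n-2$,*
$$p(n,n-1-k)\leqslant\left(\frac{1000\,n\ln n}{k^3}\right)^{k(k+1)/2}.$$
*In particular, a random order a.a.s. has $\dim(<)\geqslant n-11(n\ln n)^{1/3}$.*

*Proof.* Apply Proposition 1 with $d=0$ to the hyperplanes $x_e=x_{e'}$. Each order defines a region, and this region meets $Z_k$ if the order is representable in $\mathbb E_m$. The flats of dimension $j$ correspond to the partitions of $\mathcal B(n)$ into $j$ blocks.

Fix $(y,w)\in\Gamma(L)$, and consider the orders for which it satisfies (iii). The blocks of $L$ are the level sets of $y$, so $y$ determines all comparisons between different blocks. The entries of $w$ add up to zero on each block. By (ii), their sum over a non-empty proper subset of a block is not zero.

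If $I$ is a non-empty proper final segment of a block, a small increase of all $y_e$ with $e\in I$ stays in the closed region. Hence $\sum_{e\in I}w_e>0$. At most one cyclic shift of an ordering of the block has this property, since two such shifts would cut the cycle into two arcs with positive sums. (This is the cycle lemma, cf. [Spi56].) A block of size $b$ can thus be ordered in at most $(b-1)!$ ways.

Sum $\prod(b-1)!$ over all partitions into $j$ blocks and divide by $N!$. The result is
$$\frac1{j!}\sum_{b_1+\dots+b_j=N}\frac1{b_1\cdots b_j}\leqslant\frac{(1+\ln N)^j}{j!}\leqslant\left(\frac{3\mathrm e\ln n}j\right)^j.$$
Together with (i), this gives
$$p(n,m)\leqslant\sum_{j\geqslant K}\left(\frac{84\mathrm e\,n\ln n}{kj}\right)^j\leqslant\sum_{j\geqslant K}\beta^j,\qquad\beta=\frac{500\,n\ln n}{k^3}.$$
If $\beta\leqslant1/2$, the sum is at most $(2\beta)^K$. Otherwise the asserted bound exceeds one. For the last statement, take $k=\lfloor11(n\ln n)^{1/3}\rfloor$. □

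The sums of the products $\prod(b-1)!$ are the Stirling numbers of the first kind. They are known to govern the corresponding count for generic linear subspaces in place of $Z_k$ (cf. [GT77]).

For large $k$, the theorem has the correct exponent.

**Corollary 3** *If $m\geqslant1$ and $n-m=n^{1-o(1)}$, then $p(n,m)=n^{-(1+o(1))(n-m)^2}$.*

*Proof.* The $N-K$ pairs that meet a fixed set of $m$ points form an $m$-tree, and every order on the edges of an $m$-tree can be represented in $\mathbb E_m$ [MMRR26, Proposition 2.2]. After a small perturbation, all $N$ distances are distinct. Hence $p(n,m)\geqslant(N-K)!/N!\geqslant n^{-2K}$. Theorem 2 gives the other inequality. □

It is essential in Theorem 2 that comparisons stay strict. The $\lfloor n^{0.49}\rfloor$ shortest pairs are a.a.s. disjoint. Identifying the ends of each and placing the resulting points on a regular simplex would save that many dimensions without reversing any comparison. In the proof, strictness is what permits the translation by $h$.

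## 5 Bounds for local order representability

Different local orders have different probabilities, so it is not enough to count them. Instead, we group the pairs into classes and treat the boundaries between the classes as additional unknowns.

**Theorem 4** *A random order a.a.s. has $\operatorname{ldim}(<)\geqslant n-C(n^2\ln n)^{1/3}$.*

*Proof.* Generate the order by independent labels that are uniform on $[0,1]$. Cut this interval into $q=\lfloor n/(20\ln n)\rfloor$ equal parts. Let the *class* $\chi(e)\in\{1,\dots,q\}$ be the number of the part that contains the label of $e$. Then $\chi$ is uniform on all $q^N$ maps.

We first show that, a.a.s., each class contains a path with increasing labels from any point to any other. This is a standard exploration argument; see [CRRZ21] for sharp results.

Fix a class and a starting point, and sweep through the interval of the class. Whenever the label of a pair joining a reached point to an unreached one is passed, the latter becomes reached. When $s$ points have been reached, all that is known about each of the $s(n-s)$ joining pairs is that its label avoids an interval already swept. The next waiting time is therefore dominated by an exponential variable of rate $s(n-s)$. By Markov's inequality, the sweep fails to reach all points with probability at most
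$$\mathrm e^{-n/(3q)}\prod_{s=1}^{n-1}\left(1-\frac n{3s(n-s)}\right)^{-1}=O(n^{-20/3+4/3}).$$
A union bound over classes and starting points proves the claim.

Assume that these paths exist, and let $x\in Z_k$ come from a local order representation. If $\chi(e')\geqslant\chi(e)+2$, a path in an intermediate class links $e$ to $e'$ by an increasing chain in which consecutive pairs intersect. Thus $x_e<x_{e'}$.

For $-1\leqslant i\leqslant q$, choose thresholds $t_i$ slightly above $\max\{x_e:\chi(e)\leqslant i\}$ and strictly increasing in $i$. An empty maximum is read as $-1$. After rescaling, we have
$$t_{\chi(e)-2}<x_e<t_{\chi(e)}\quad\text{for all }e,\qquad t_{i+1}-t_i>1\quad\text{for }-1\leqslant i<q.$$
These inequalities define a region $P_\chi$ for the hyperplanes $x_e=t_i$ and $t_{i+1}-t_i=1$. It remains to count the maps $\chi$ for which $P_\chi$ meets $Z_k\times\mathbb R^{q+2}$.

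Let $(y,w)\in\Gamma(L)$ satisfy (iii) for $P_\chi$, and write $y=(x,t)$. The thresholds of $y$ are distinct, so each $x_e$ equals at most one of them. Call $e$ *free* if $x_e$ equals none. For a free pair, $y$ leaves at most two possible values of $\chi(e)$.

If $x_e=t_i$, then $\chi(e)\in\{i,i+1,i+2\}$. Moreover, $w_e\neq0$ by (ii), since dropping this equation gives a larger flat. If $\chi(e)\geqslant i+1$, then $x_e$ can be increased within $\overline{P_\chi}$, which forces $w_e>0$. Similarly, $\chi(e)\leqslant i+1$ forces $w_e<0$. So the sign of $w_e$ determines $\chi(e)$. A couple with $s$ free pairs therefore accounts for at most $2^s$ maps $\chi$.

At most $\binom Ns(q+2)^{N-s}2^{q+1}$ flats occur with $s$ free pairs, and their dimension is at most $s+q+2$. By (i), the probability in question is at most
$$q^{-N}\sum_{s\geqslant K-q-2}\binom Ns(q+2)^{N-s}\,2^{q+1+s}\left(\frac{28n}k\right)^{s+q+2}.$$
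For $k\geqslant n^{2/3}$ and large $n$, we have $K-q-2\geqslant k^2/4$. Since $N/q=O(n\ln n)$, the expression is then at most
$$\mathrm e^{O(n\ln n)}\sum_{s\geqslant k^2/4}\left(\frac{Cn^2\ln n}{k^3}\right)^s.$$
This tends to zero when $k$ is a sufficiently large constant times $(n^2\ln n)^{1/3}$. □

## 6 Representation by contracting short pairs

Almendra-Hernández and Martínez-Sandoval [AM21] reach dimension $n-2$ by making the shortest pair very short and all other distances nearly equal. We contract $k+r$ pairs at once. The first $k$ will each save one dimension. The lengths of the other $r$ serve as parameters with which the necessary equations are solved.

For a matrix $S$, let $|S|$ be its Frobenius norm and $\|S\|$ its operator norm. Let $\mathcal T$ be the space of symmetric $k\times k$ matrices of trace zero, and let $S^\circ$ be the orthogonal projection of $S$ onto $\mathcal T$.

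Fix disjoint pairs $\{a_i,b_i\}$, $1\leqslant i\leqslant k+r$, and real numbers $g_e$ for all other pairs. We look for squared distances of the form
$$x_{a_ib_i}=\varepsilon\delta_i,\qquad x_e=1+\varepsilon g_e\quad\text{for all other }e.\tag{2}$$
Define a symmetric matrix with zero diagonal by
$$A_{ij}=\tfrac12\big(g_{a_ib_j}+g_{b_ia_j}-g_{a_ia_j}-g_{b_ib_j}\big),\qquad A=\begin{pmatrix}A_0&B^T\\B&A_1\end{pmatrix},$$
where $A_0$ has size $k\times k$.

**Proposition 5** *Let $D$ be a compact convex subset of a Euclidean space. Let $\delta:D\to\mathbb R^r$ be continuous and such that $H(z)=A_1+\operatorname{diag}\delta(z)$ is positive definite on $D$. Put*
$$\Sigma(z)=B^TH(z)^{-1}B-A_0.$$
*Suppose that there is a linear map $\Lambda$ into $\mathcal T$ such that $\Lambda(D)$ contains the closed ball of radius $\rho$ about zero, and*
$$|\Sigma(z)^\circ-\Lambda z|\leqslant\rho-2\qquad\text{for all }z\in D.$$
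*Then, for every sufficiently small $\varepsilon>0$, there are $z\in D$ and numbers $\delta_1<\dots<\delta_k$, each within $2$ of $\operatorname{tr}\Sigma(z)/k$, such that (2) with $(\delta_{k+1},\dots,\delta_{k+r})=\delta(z)$ gives the squared distances of $n$ points in $\mathbb E_{n-1-k}$.*

*Proof.* Put $\delta_i=\lambda+i/k^2$ for $i\leqslant k$. Here $\lambda$ ranges over a compact interval that contains all numbers $\operatorname{tr}\Sigma(z)/k\pm2$. The matrix $J=\operatorname{diag}(i/k^2)_{i\leqslant k}$ has $|J|\leqslant1$.

Split the domain of $Q_x$ into the span of the vectors $\mathbf e_{a_i}-\mathbf e_{b_i}$ and the subspace of vectors that vanish at all $b_i$. On the first part, $Q_x$ has the matrix $\varepsilon(A+\operatorname{diag}(\delta_i))$. On the second, it is $|v|^2/2+O(\varepsilon)|v|^2$. The mixed terms are $O(\varepsilon)$.

Take the Schur complement with respect to the second part, and then with respect to the last $r$ basis vectors of the first. For small $\varepsilon$, both eliminated blocks are positive definite. What remains is
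$$\varepsilon\big(\lambda I+J-\Sigma(z)+E\big),\tag{3}$$
where $E=E_\varepsilon(z,\lambda)$ is continuous and tends to zero uniformly as $\varepsilon\to0$.

Once $|E|\leqslant1$, assign to $(z,\lambda)$ the set of all $(z',\lambda')$ with $z'\in D$ and
$$\Lambda z'=\Lambda z-\Sigma(z)^\circ+(J+E)^\circ,\qquad\lambda'=\operatorname{tr}\big(\Sigma(z)-J-E\big)/k.$$
By assumption, this is a non-empty convex subset of the parameter domain. The assignment has a closed graph, so Kakutani's theorem gives a fixed point. There (3) vanishes, and $Q_x$ is positive semidefinite of rank $n-1-k$. □

In both applications we first reveal an initial segment of the random order. It will contain the contracted pairs and no other pair that meets them. The order on the unrevealed pairs is still uniform, and we generate it by independent standard normal variables $g_e$. Revealed pairs that are not contracted get numbers $g_e$ below all of these, in their proper order.

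The entries of $A$ above the diagonal are then independent standard normal variables. In particular, $B$ is independent of $W:=-A_1/\sqrt r$. By standard estimates [DS01], a.a.s.
$$\|W\|\leqslant3,\qquad\|B\|\leqslant3\sqrt r,\qquad|A_0|\leqslant2k,$$
provided that $k\to\infty$ and $k\leqslant r$.

We will use the Hanson–Wright inequality (see [Ver18]). For a standard normal vector $\gamma$ and a fixed matrix $X$, with probability at least $1-2\mathrm e^{-t}$,
$$|\gamma^TX\gamma-\operatorname{tr}X|\leqslant C\big(|X|\sqrt t+\|X\|t\big).\tag{4}$$
For symmetric $r\times r$ matrices, put
$$\Phi(X)=r^{-1/2}(B^TXB)^\circ,\qquad(X,X')=\operatorname{tr}(XX')/r,\qquad\|X\|_2=(X,X)^{1/2}.$$
For $S\in\mathcal T$, the number $\operatorname{tr}(S\Phi(X))$ is a centred quadratic form in the entries of $B$, with matrix $r^{-1/2}S\otimes X$. Apply (4) on a $1/2$-net of the unit sphere of $\mathcal T$ with at most $5^{k^2}$ elements. For $X$ independent of $B$ and $t\geqslant k^2$, this gives, with probability at least $1-\mathrm e^{-t}$,
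$$|\Phi(X)|\leqslant C\big(\|X\|_2\sqrt t+\|X\|\,t/\sqrt r\big).\tag{5}$$

In a local order representation, disjoint pairs need not be compared, so the $\delta_i$ are unrestricted. Lowering the rank of a matrix by choosing its diagonal is the classical problem of factor analysis. Ledermann's parameter count [Led37] suggests that $k$ can be of order $\sqrt r$, and this is what we prove in the present setting.

**Theorem 6** *A random order a.a.s. has $\operatorname{ldim}(<)\leqslant n-c\sqrt n$.*

*Proof.* Reveal the $\lfloor n/4\rfloor$ shortest pairs. Each of them is disjoint from all the others with probability $\mathrm e^{-1}+o(1)$, and any two both have this property with probability $\mathrm e^{-2}+o(1)$. By Chebyshev's inequality, a.a.s. more than $n/12$ of them have it. Contract $k+r$ of these, where $r=\lfloor n/25\rfloor$ and $k=\lfloor\kappa\sqrt r\rfloor$. The constants $\kappa>0$ and $0<\theta<1/20$ will be chosen below.

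Let $D=[-1,1]^r$ and $T(z)=\theta\operatorname{diag}(2+z_l)$, and define $\delta(z)$ by $\operatorname{diag}\delta(z)=\sqrt r\,T(z)^{-1}$. Then $H(z)=\sqrt r(T^{-1}-W)$ is positive definite, and
$$\sqrt r\,H(z)^{-1}=T+Y(z),\qquad Y(z)=\sum_{i\geqslant1}(TW)^iT.$$
The series shows that $\|Y(z)\|\leqslant C\theta^2$ and $\|Y(z)-Y(z')\|\leqslant C\theta^2\max_l|z_l-z'_l|$. With $\Lambda z=\theta\,\Phi(\operatorname{diag}z)$, we have
$$\Sigma(z)^\circ-\Lambda z=2\theta\,\Phi(I)+\Phi(Y(z))-A_0.$$

By (5), a.a.s. $|\Phi(I)|\leqslant Ck$. To bound the second term uniformly, round the coordinates of $z$ towards zero to multiples of $2^{-j}$, and call the result $z^{(j)}$. Then $Y(z)$ is the sum of $Y(z^{(0)})$ and the differences $Y(z^{(j)})-Y(z^{(j-1)})$, $j\geqslant1$. The term with index $j\geqslant0$ has norm at most $C\theta^22^{-j}$ and takes at most $3^{(j+1)r}$ values. Apply (5) to each value with $t=2(j+1)r$, and sum over $j$. This shows that, a.a.s.,
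$$|\Sigma(z)^\circ-\Lambda z|\leqslant C(\kappa+\theta^2)\sqrt r\qquad\text{for all }z\in D.\tag{6}$$

Let $\gamma_1,\dots,\gamma_r$ be the rows of $B$. The support function of $\Lambda(D)$ at $S\in\mathcal T$ is $\theta\sqrt r\,f(S)$, where
$$f(S)=\frac1r\sum_l|\gamma_l^TS\gamma_l|.$$
For $|S|=1$, the variables $\gamma_l^TS\gamma_l$ are independent and centred. They have variance $2$ and, by (4), uniformly exponential tails. The mean of their absolute value therefore lies in $[c_1,\sqrt2]$ for an absolute constant $c_1>0$.

By Bernstein's inequality, $c_1/2\leqslant f(S)\leqslant2$ with probability at least $1-2\mathrm e^{-cr}$. For small $\kappa$, this a.a.s. holds on a whole $(c_1/20)$-net of the unit sphere, which can be chosen with $\mathrm e^{O(k^2)}$ elements. As $f$ is a seminorm, it follows first that $f\leqslant4$ on the sphere, and then that $f\geqslant c_1/4$ there.

Thus $\Lambda(D)$ contains the ball of radius $\rho=c_1\theta\sqrt r/4$. Choose first $\theta$ and then $\kappa$ so small that the right hand side of (6) is at most $\rho/2$. Proposition 5 now applies. For small $\varepsilon$, the contracted pairs are shorter than all others, and the others are ordered by the $g_e$. Since each contracted pair precedes all other pairs that meet it, this is a local order representation. □

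Theorems 2 and 6 together give the separation in dimension $n-\lfloor n^{2/5}\rfloor$ stated in the introduction.

## 7 Order representations in dimension $n-n^c$

For a full order representation, the $\delta_i$ must increase. Many parameters can then move independently only by small amounts. To make up for this, we let $H(z)$ be nearly singular, so that its inverse reacts strongly to small changes.

For $\mu\in\mathbb R^r$, let $\langle\mu\rangle$ be the mean of its entries. Products and reciprocals of vectors are taken entrywise. Put
$$G_\mu=\operatorname{diag}(1/\mu)+\langle\mu\rangle I-W.$$
This parametrization comes from Pastur's equation for deformed Wigner matrices [Pas72]. The next proposition uses standard methods of random matrix theory. Its proof is included because the dependence on $\eta$ matters.

**Proposition 7** *Let $r$ be large and $r^{-c}\leqslant\eta<1$. Let $\mu,\mu'\in[1/3,3]^r$ satisfy $\langle\mu^2\rangle,\langle\mu'^2\rangle\leqslant1-\eta/2$. With probability at least $1-\exp(-r^{1/3})$, all eigenvalues of $G_\mu$ and $G_{\mu'}$ are at least $\eta^2/100$, and their inverses $R,R'$ satisfy*
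$$\frac{\operatorname{tr}R}r\approx\langle\mu\rangle,\qquad(R,R')\approx\frac1{1-\langle\mu\mu'\rangle}-1.$$
*Here $\approx$ means equality up to $O(\eta^{-C}r^{-1/4})$.*

*Proof.* On the unit sphere, the increments of the Gaussian process $v^TWv$ have no larger variance than those of $2\gamma\cdot v/\sqrt r$, where $\gamma$ is standard normal. By the Sudakov–Fernique inequality, the expected supremum of the first process is at most that of the second. This remains true when the same deterministic function is added to both [Vit00].

Put $\tau=\eta/12$. Since $2\gamma_lv_l/\sqrt r-(1/\mu_l-\tau)v_l^2\leqslant\gamma_l^2/\big(r(1/\mu_l-\tau)\big)$, we get
$$\mathbf E\max_{|v|=1}(-v^TG_\mu v)\leqslant\Big\langle\frac\mu{1-\tau\mu}\Big\rangle-\tau-\langle\mu\rangle\leqslant\tau\left(\frac{1-\eta/2}{1-3\tau}-1\right)\leqslant-\frac{\eta^2}{48}.$$
The maximum is a $\sqrt{2/r}$-Lipschitz function of the underlying standard normal variables. By Gaussian concentration, the eigenvalue bound fails with probability at most $2\exp(-cr\eta^4)$.

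Let $R^{(l)}$ be the inverse of $G_\mu$ with row and column $l$ deleted, padded with zeros. Define $R'^{(l)}$ likewise. Let $w_l$ be column $l$ of $W$, and let $d,d'$ be the diagonals of $R,R'$. Block inversion gives
$$1/d_l=1/\mu_l+\langle\mu\rangle-w_l^TR^{(l)}w_l,\qquad(RR')_{ll}=d_ld'_l\big(1+w_l^TR^{(l)}R'^{(l)}w_l\big).$$
The vector $w_l$ is independent of the two minors. The minors inherit the eigenvalue bound, and $R-R^{(l)}$ and $R'-R'^{(l)}$ have rank one.

Apply (4) with $t=\sqrt r$, conditionally on the minors. With the required probability, we obtain for all $l$
$$d_l-\mu_l\approx\lambda\mu_ld_l,\qquad(RR')_{ll}\approx d_ld'_l\big(1+(R,R')\big),\tag{7}$$
where $\lambda=\langle d\rangle-\langle\mu\rangle$. We may assume the same relations with the two vectors interchanged, or both equal to $\mu$, or both equal to $\mu'$.

Averaging the second relation with both vectors equal to $\mu$ gives $\langle d^2\rangle\approx(R,R)/(1+(R,R))<1$. For small $c$, the Cauchy–Schwarz inequality then yields $\langle\mu d\rangle\leqslant1-\eta/5$. Averaging the first relation gives $\lambda(1-\langle\mu d\rangle)\approx0$. Hence $\lambda\approx0$ and $d_l\approx\mu_l$, and in the same way $d'_l\approx\mu'_l$.

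Now (7) yields $(R,R')\approx\langle\mu\mu'\rangle(1+(R,R'))$. Since $1-\langle\mu\mu'\rangle\geqslant\eta/2$, we can solve for $(R,R')$. □

**Theorem 8** *There is an absolute constant $c>0$ such that a random order a.a.s. has $\dim(<)\leqslant n-n^c$.*

*Proof.* Put
$$k=\lfloor n^c\rfloor,\qquad M=k^6,\qquad\eta=M^{-3},\qquad\theta=1/k,$$
and let $r$ be a multiple of $M+1$ between $n^{1/3}/2$ and $n^{1/3}$. Call a quantity *negligible* if it is $O(k^Cr^{-1/4})$ with an absolute exponent $C$. We choose $c$ so small that Proposition 7 applies, that $M\ln r=o(r^{1/3})$, and that all negligible quantities below tend to zero.

Reveal the $k+r$ shortest pairs. They are disjoint with probability $1-O(r^2/n)$. We contract them all, numbered in increasing order.

*The parameters.* Split $\{1,\dots,r\}$ into $M+1$ consecutive blocks of equal size. Choose a strictly decreasing vector $\mu^0\in[2/5,2]^r$ that drops by at least $1/(10M)$ at each block boundary and has $\langle(\mu^0)^2\rangle=1-\eta$. It can be obtained by rescaling a vector with entries in $[1,2]$ and drops of at least $1/(2M)$.

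Choose vectors $\nu^1,\dots,\nu^M$ that are constant on the blocks and satisfy $\langle\nu^s\mu^0\rangle=0$, $\langle(\nu^s)^2\rangle=1$, and $\langle\nu^s\nu^t\rangle=0$ for $s\neq t$. For $z$ in the unit ball $D$ of $\mathbb R^M$, put
$$\mu(z)=\mu^0+\theta\sqrt\eta\sum_sz_s\nu^s,\qquad\delta(z)=\sqrt r\,\big(1/\mu(z)+\langle\mu(z)\rangle\big).$$
The entries of $\mu(z)-\mu^0$ are at most $\theta\sqrt{\eta(M+1)}=o(1/M)$ in absolute value. Hence $\mu(z)\in[1/3,3]^r$, and $\delta(z)$ is strictly increasing. Moreover,
$$H(z)=\sqrt r\,G_{\mu(z)},\qquad1-\langle\mu(z)\mu(z')\rangle=\eta(1-\theta^2z\cdot z').$$

Fix an $r^{-2}$-net of $D$ with $\mathrm e^{O(M\ln r)}$ elements, and apply Proposition 7 to any two of its points. A.a.s., $G_{\mu(z)}$ is then positive definite on all of $D$. Its inverse $R(z)$ has norm $O(\eta^{-2})$ and Lipschitz constant $O(\eta^{-4})$. Passing from the net to $D$ therefore causes negligible errors, here and below. Up to a negligible error,
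$$\big(R(z),R(z')\big)=\frac1{\eta(1-\theta^2z\cdot z')}-1\qquad\text{for all }z,z'\in D.\tag{8}$$
Fix $W$ with these properties, and define
$$X_s=R(\mathbf e_s)-R(0),\qquad Y(z)=R(z)-R(0)-\sum_sz_sX_s,\qquad\Lambda z=\sum_sz_s\Phi(X_s).$$

*The non-linear part.* By (8), up to negligible errors, the $X_s$ are orthogonal with
$$\|X_s\|_2^2=\sigma^2:=\frac{\theta^2}{\eta(1-\theta^2)},$$
and
$$\|Y(z)\|_2^2=\frac{\theta^2}\eta\left(\frac{|z|^2}{1-\theta^2|z|^2}-2\sum_s\frac{z_s^2}{1-\theta^2z_s}+\frac{|z|^2}{1-\theta^2}\right).$$
Thus $\|Y(z)\|_2=O(\theta^2/\sqrt\eta)$. Also $\|R(0)\|_2=O(1/\sqrt\eta)$.

Apply (5) to $R(0)$ with $t=k^2$, and to $Y(z)$ on the net with $t=CM\ln r$. The operator norm terms are negligible. Since $\theta^2\sqrt M=k$, a.a.s. we have, uniformly on $D$,
$$|\Sigma(z)^\circ-\Lambda z|=\big|\Phi(R(0))+\Phi(Y(z))-A_0\big|=O\Big(k\sqrt{(\ln r)/\eta}\Big).\tag{9}$$

*The linear part.* Let $(S_\alpha)$ be an orthonormal basis of $\mathcal T$, and put
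$$\xi_{s\alpha}=\frac{\operatorname{tr}(S_\alpha\Phi(X_s))}{\sqrt2\,\sigma}.$$
These are centred Gaussian quadratic forms. The covariance of $\xi_{s\alpha}$ and $\xi_{t\beta}$ is $\operatorname{tr}(S_\alpha S_\beta)(X_s,X_t)/\sigma^2$. Up to negligible errors, they are therefore uncorrelated and of variance one.

Each joint fourth cumulant is a bounded sum of traces of products of the four coefficient matrices. It is thus $O(kr^{-1}\max_s\|X_s\|^4)$, which is negligible. Consequently, each entry of the matrix
$$U=\Big(\frac1M\sum_s\xi_{s\alpha}\xi_{s\beta}\Big)_{\alpha,\beta}$$
differs from the corresponding entry of $I$ by a variable whose second moment is at most $2/M$ plus a negligible term. There are at most $k^4$ entries, so $\mathbf E|U-I|^2\to0$.

Now $\Lambda\Lambda^T=2\sigma^2MU$. Hence $\Lambda(D)$ a.a.s. contains the ball of radius
$$\rho=\sigma\sqrt M\geqslant k^2/\sqrt\eta.$$
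The bound (9) is $o(\rho)$, so Proposition 5 applies.

*The order.* It remains to check that $\delta_k<\delta_{k+1}$. Apply (4) to $I_k\otimes R(z)$ on the net, with $t=CM\ln r$. Together with the trace estimate of Proposition 7, this shows that a.a.s.
$$\operatorname{tr}\Sigma(z)/k=\sqrt r\,\big(\langle\mu(z)\rangle+o(1)\big)$$
uniformly on $D$. The number $\delta_k$ is within $2$ of this value, whereas $\delta_{k+1}\geqslant\sqrt r(\langle\mu(z)\rangle+1/3)$. So all the $\delta_i$ increase strictly. For small $\varepsilon$, (2) is an order representation in $\mathbb E_{n-1-k}$. □

The exponents in Table 1 do not match, and no attempt was made to optimize $c$. The last proof suggests a value, but the following count is only heuristic. About $k^2$ parameters are needed, and monotonicity lets each of them move by about $k^{-2}$. By (8), the inverse changes substantially over a distance $\sqrt\eta$, which calls for $\eta$ of order $k^{-4}$. A matrix of this kind that used all $n$ points would have about $n\eta^3$ eigenvalues of order $\eta^2$, and at least $k$ of them should be required.

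**Conjecture 9** *A random order a.a.s. has $\dim(<)=n-n^{1/13+o(1)}$.*

## References

[AM21] V. H. Almendra-Hernández and L. Martínez-Sandoval, On prescribing total preorders and linear orders to pairwise distances of points in Euclidean space, arXiv:2111.08895.

[BL05] Y. Bilu and N. Linial, Monotone maps, sphericity and bounded second eigenvalue, *J. Combin. Theory Ser. B* 95 (2005).

[Cai83] F. Cailliez, The analytical solution of the additive constant problem, *Psychometrika* 48 (1983).

[CI23] V. Chatziafratis and P. Indyk, Dimension-accuracy tradeoffs in contrastive embeddings for triplets, terminals & top-k nearest neighbors, arXiv:2312.13490.

[CRRZ21] A. Casteigts, M. Raskin, M. Renken, and V. Zamaraev, Sharp thresholds in random simple temporal graphs, *Proc. FOCS* (2021).

[DS01] K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in: *Handbook of the Geometry of Banach Spaces* I, North-Holland, 2001.

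[GT77] I. J. Good and T. N. Tideman, Stirling numbers and a geometric structure from voting theory, *J. Combin. Theory Ser. A* 23 (1977).

[Hei02] J. Heitzig, Qualitative visualization of distance information, arXiv:math/0201298.

[Led37] W. Ledermann, On the rank of the reduced correlational matrix in multiple-factor analysis, *Psychometrika* 2 (1937).

[Lin71] J. C. Lingoes, Some boundary conditions for a monotone analysis of symmetric matrices, *Psychometrika* 36 (1971).

[Mil63] J. Milnor, *Morse Theory*, Princeton University Press, 1963.

[Mil64] J. Milnor, On the Betti numbers of real varieties, *Proc. Amer. Math. Soc.* 15 (1964).

[MMRR26] G. L. Maldonado, L. Martínez-Sandoval, M. Raggi, and E. Roldán-Pensado, Disconnected graphs and extremal bounds for realizable distance orders, arXiv:2608.15853.

[MS87] A. Morgan and A. Sommese, A homotopy for solving general polynomial systems that respects $m$-homogeneous structures, *Appl. Math. Comput.* 24 (1987).

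[Pas72] L. A. Pastur, On the spectrum of random matrices, *Theoret. and Math. Phys.* 10 (1972).

[Sch35] I. J. Schoenberg, Remarks to Maurice Fréchet's article "Sur la définition axiomatique d'une classe d'espace distanciés vectoriellement applicable sur l'espace de Hilbert", *Ann. of Math.* 36 (1935).

[Spi56] F. Spitzer, A combinatorial lemma and its application to probability theory, *Trans. Amer. Math. Soc.* 82 (1956).

[Ver18] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[Vit00] R. A. Vitale, Some comparisons for Gaussian processes, *Proc. Amer. Math. Soc.* 128 (2000).

[War68] H. E. Warren, Lower bounds for approximation by nonlinear manifolds, *Trans. Amer. Math. Soc.* 133 (1968).
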